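\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\uh}{\hat u}
\newcommand{\Psih}{\hat\Psi}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ddt}{\frac{\rm d}{{\rm d}t}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\half}{\tfrac12}

\title[A bang-bang principle for the Schr\"odinger equation]{A bang-bang principle for the Schr\"odinger equation with generic nonsmooth potentials;\\ application to quantum control landscapes}
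\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we prove a bang-bang principle for the bilinear Schr\"odinger equation with one scalar control. It holds for every horizon and all control bounds, provided a potential is generic, in the sense of Baire, in a space of low regularity.

In a rectangular box of any dimension we take a generic control potential of class $C^s$, $1\le s<2$, data in $H^1_0$, and a tracking cost with no quadratic term in the control. If the cost has a nonzero linear term in the control, every local solution is bang-bang. Otherwise a local solution can leave its bounds only when the target is a real multiple of the state. The first assertion fails for every nonconstant control potential in $W^{2,\infty}$.

In the whole space we take a uniform electric field as the control, a generic static potential of class $C^s$, $0\le s<1/2$, and data in $H^2$. In both settings every local maximizer of the fidelity is bang-bang or reaches the target up to a phase. In particular, the unconstrained fidelity landscape has no traps.
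\end{abstract}

\maketitle

\section{Introduction}

In this paper we show that, for generic potentials of low regularity, optimal controls of the bilinear Schr\"odinger equation are bang-bang except in explicit degenerate situations, such as the exact attainment of the target. It follows that the corresponding quantum control landscapes are free of traps.

Fix $T>0$ and $n\ge1$, and let $\Omega$ be either a box $\prod_{m=1}^n(0,L_m)$, with Dirichlet conditions, or the space $\RR^n$. We write $\la f,g\ra=\int_\Omega f\bar g$, and $\|\cdot\|$ for the norm of $L^2(\Omega;\CC)$. The state equation is
\begin{equation}\label{state}
i\dot\Psi=-\Delta\Psi+V(x)\Psi+u(t)b(x)\Psi,\qquad \Psi(0)=\Psi_0,\qquad\|\Psi_0\|=1,
\end{equation}
where the static potential $V$ and the control potential $b$ are real. Given $-\infty\le u_m<u_M\le+\infty$, the control ranges over
\[
\Uad:=\{u\in L^\infty(0,T):\ u_m\le u(t)\le u_M\text{ a.e.}\}.
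\]
Our two model problems are the tracking problem, where $\alpha_1\in\RR$,
\begin{equation}\label{track}
\min_{u\in\Uad}\ \alpha_1\int_0^Tu\dd t+\half\int_0^T\|\Psi-\Psi_d\|^2\dd t+\half\|\Psi(T)-\Psi_{dT}\|^2,
\end{equation}
and the maximization of the fidelity, where $\|\Psi_{dT}\|=1$,
\begin{equation}\label{fid}
\max_{u\in\Uad}\ |\la\Psi(T),\Psi_{dT}\ra|^2 .
\end{equation}
Local solutions are meant in the $L^\infty$ norm, so they include the $L^1$ local and the global solutions. A control $u$ is \emph{bang-bang} if the set
\[
S(u):=\{t\in(0,T):\ u_m<u(t)<u_M\}
\]
has measure zero. No bound on the number of switchings is implied.

Aronna, Bonnans and Kr\"oner \cite{ABK} obtained second order optimality conditions for \eqref{track} by means of the Goh transform \cite{Goh}, for $b\in W^{2,\infty}_0(\Omega)$. They observed singular arcs numerically and left their existence open. For \eqref{fid} without bounds, the corresponding question is whether there are \emph{traps}, that is, local maximizers that are not global. Rabitz, Hsieh and Rosenthal \cite{RHR} proposed the absence of traps as the reason why local search succeeds in quantum control. Their argument needs the derivative of the end-point map to be onto. For \eqref{state} in $L^2$ with bounded $b$ this never happens, see Ball, Marsden and Slemrod \cite{BMS}. We know of no published bang-bang principle for \eqref{state}, nor of a theorem that excludes traps for all data.

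The contribution of this paper consists of the following results. A property is called \emph{generic in $C^s$} if it holds on a residual subset of the closure of the smooth functions in the $C^s$ norm. The residual sets below do not depend on the horizon, the bounds, the initial state or the targets.
\begin{enumerate}
\item[(i)] Let $\Omega$ be a box, $V$ any bounded potential, $b$ generic in $C^s$ with $1\le s<2$, and let the data lie in $H^1_0$. If $\alpha_1\ne0$, every local solution of \eqref{track} is bang-bang. If $\alpha_1=0$, then along a local solution $\Psi_d(t)$ is a real multiple of $\Psi(t)$ a.e.\ on $S(u)$. Every local solution of \eqref{fid} is bang-bang or has fidelity one (Theorem~\ref{thm:box} and Corollary~\ref{cor:box}).
\item[(ii)] The exponent $2$ is sharp. For every nonconstant $b\in W^{2,\infty}$ there are data with $\alpha_1\neq0$ for which the solution of \eqref{track} is singular on all of $(0,T)$. The assertion on \eqref{fid} fails on an open dense subset of $C^2$ (Theorem~\ref{thm:sharp}).
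\item[(iii)] Let $\Omega=\RR^n$ and $b(x)=x_1$, which is the dipole coupling to a uniform electric field. Let $V$ be generic in $C^s$ with $0\le s<1/2$, and let the data lie in $H^2$. Then every local solution of \eqref{fid} is bang-bang or has fidelity one (Theorem~\ref{thm:dipole}).
\end{enumerate}
In cases (i) and (iii) the unconstrained fidelity has no traps at any horizon, and the time-optimal controls for any fidelity level below one are bang-bang (Corollary~\ref{cor:land}).

The proofs use no controllability. For regular $b$, a rapidly oscillating variation of the control produces a single scalar inequality, the condition $R\ge0$ of \cite{ABK}. A generic potential of lower regularity contains small high frequency ripples whose envelopes form a dense set. A variation tuned to one ripple gives an inequality that involves its envelope, and these inequalities together force the costate to be proportional to the state.

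The results are qualitative. The gain produced by such a variation may be very small, so nothing follows about the speed of local search. Genericity is meant in the sense of category only. We do not treat bounded domains other than boxes, and we do not know whether the exponent $1/2$ in (iii) is optimal.

We mention some related work. For finite-level systems, traps were excluded in the Landau--Zener model by Pechen and Il'in \cite{PI}, while trapping examples were found by Pechen and Tannor \cite{PT} and by de Fouquieres and Schirmer \cite{FS}. An argument for almost all finite-level systems was given by Russell et al.\ \cite{RRW} and disputed by Zhdanov \cite{Zh}. The bang-bang property for Schr\"odinger equations with additive control is studied by Loh\'eac and Tucsnak \cite{LT}, and its genericity under linear perturbations of the cost by Dom\'inguez Corella and Wachsmuth \cite{DW}.

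Two of our tools have close precedents. Mazari, Nadin and Privat \cite{MNP} and Mazari \cite{Ma} proved bang-bang properties for elliptic and parabolic bilinear problems by testing the second variation with oscillations supported where the bounds are inactive. Beauchard and Marbach \cite{BM}, and Beauchard, Marbach and Perrin \cite{BMP} for a Schr\"odinger equation near its ground state, obtained controllability from quadratic terms whose sign depends on the frequency of the control.

The paper is arranged as follows. Section~\ref{sec:box} states the problem in a box and its basic optimality conditions, and Section~\ref{sec:osc} constructs the variations. The bang-bang principle is proved in Section~\ref{sec:bb}, and its sharpness in Section~\ref{sec:sharp}. Section~\ref{sec:dipole} treats the uniform electric field, and Section~\ref{sec:land} gives the application to landscapes.

\section{The control problem in a box}\label{sec:box}

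\subsection{Statement of the problem}
Until the end of Section~\ref{sec:sharp}, $\Omega$ is a box, $V\in L^\infty(\Omega)$ and $b\in W^{1,\infty}(\Omega)$. The operator $A:=-\Delta+V$ is self-adjoint, with domain $H^2\cap H^1_0$ and form domain $H^1_0$. Solutions of \eqref{state} are taken in the semigroup sense. Multiplication by $b$ is bounded on $H^1_0$. Hence the propagator of \eqref{state}, which is unitary on $L^2$, is bounded and strongly continuous on $H^1_0$.

We allow general quadratic costs, as in \cite{ABK}. Let $Q$ and $Q_T$ be bounded self-adjoint operators on $L^2$ that map $H^1_0$ into itself, with quadratic forms $q$ and $q_T$. We assume that
\begin{equation}\label{data}
\Psi_0,\Psi_{dT}\in H^1_0,\qquad\Psi_d\in L^\infty(0,T;H^1_0),
\end{equation}
and consider
\begin{equation}\label{P}\tag{P}
\min_{u\in\Uad}F(u):=\alpha_1\int_0^Tu\dd t+\half\int_0^Tq(\Psi-\Psi_d)\dd t+\half q_T(\Psi(T)-\Psi_{dT}).
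\end{equation}
Problem \eqref{track} is the case $Q=Q_T=I$.

Let $\uh$ be a local solution, with state $\Psih$ and propagator $U(t,s)$. For $\delta>0$ set
\[
S_\delta:=\{t:\ u_m+\delta\le\uh(t)\le u_M-\delta\}.
\]

\begin{definition}\label{def:free}
A time $t_0\in(0,T)$ is \emph{free} if it is a density point of $S_\delta$ for some $\delta>0$.
\end{definition}

Almost every point of $S(\uh)$ is free.

\subsection{First and second order necessary conditions}
Conservation of the norm lets us bound the cost from above by a functional that is linear in the state. Choose real numbers $c,c_T$ with $Q\le cI$ and $Q_T\le c_TI$, and set
\[
\gamma:=c\Psih-Q(\Psih-\Psi_d),\qquad\gamma_T:=c_T\Psih(T)-Q_T(\Psih(T)-\Psi_{dT}).
\]
The costate $p\in C([0,T];H^1_0)$ and the switching function $\Lambda$ are
\begin{equation}\label{costate}
p(t):=U(t,T)\gamma_T+\int_t^TU(t,s)\gamma(s)\dd s,\qquad\Lambda(t):=\alpha_1-\Im\la b\Psih(t),p(t)\ra .
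\end{equation}
For real $v\in L^\infty(0,T)$ and real $f,g\in L^\infty(\Omega)$, let
\[
\Q_v(f,g):=\iint_{0<s<t<T}v(t)v(s)\,\la U(t,s)f\Psih(s),\,g\,p(t)\ra\dd s\dd t .
\]

\begin{lemma}\label{lem:nec}
We have $\Lambda=0$ a.e.\ on $S(\uh)$. Moreover $\Re\Q_v(b,b)\ge0$ for every $v\in L^\infty(0,T)$ that vanishes outside some $S_\delta$.
\end{lemma}

\begin{proof}
For such $v$ and small $\kappa$ of either sign, $u=\uh+\kappa v$ is feasible. Let $\Psi$ be its state and $\delta\Psi:=\Psi-\Psih$. Both states have norm one, so
\[
\half q(\delta\Psi)\le\tfrac c2\|\delta\Psi\|^2=-c\,\Re\la\delta\Psi,\Psih\ra,
\]
and similarly at time $T$. Expanding the cost gives
\[
0\le F(u)-F(\uh)\le\kappa\alpha_1\int_0^Tv\dd t-\Re\int_0^T\la\delta\Psi,\gamma\ra\dd t-\Re\la\delta\Psi(T),\gamma_T\ra .
\]
Now $\delta\Psi(t)=-i\kappa\int_0^tv(s)U(t,s)b\Psi(s)\dd s$. Using this formula twice, we find that the right-hand side equals
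\[
\kappa\int_0^Tv\,\big(\alpha_1-\Im\la b\Psi,p\ra\big)\dd t=\kappa\int_0^T\Lambda v\dd t+\kappa^2\,\Re\Q_v(b,b)+O(|\kappa|^3).
\]
Both assertions follow.
\end{proof}

\section{Oscillating variations}\label{sec:osc}

The set $S_\delta$ is only measurable, and the restriction of a cosine to it need not have a small enough primitive. We correct the cosine on each period.

\begin{lemma}\label{lem:pulse}
Let $t_0$ be a density point of a measurable set $E\subset\RR$. Let $\tau_j,\omega_j>0$ satisfy $\tau_j\to0$ and $\omega_j\tau_j\to\infty$. Set $I_j:=[t_0,t_0+\tau_j]$ and $c_j(t):=\cos\omega_j(t-t_0)$. There are real functions $v_j$, vanishing outside $E\cap I_j$, such that $w_j(t):=\int_{t_0}^tv_j$ and $\eta_j(t):=\int_{t_0}^tw_j$ vanish outside $I_j$, and
\begin{gather}
\|v_j\|_\infty+\omega_j\|w_j\|_\infty+\omega_j^2\|\eta_j\|_\infty\le C,\label{pulse1}\\
\int_{I_j}\big(|v_j-c_j|+|\omega_j^2\eta_j-(1-c_j)|\big)\dd t=o(\tau_j),\label{pulse2}
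\end{gather}
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Consider the cells $J=t_0+2\pi\omega_j^{-1}[m,m+1]$, $m\in\mathbb Z$, contained in $I_j$, and put $\theta_J:=|J\setminus E|/|J|$. In $L^2(J)$ the function $c_j$ is orthogonal to the affine functions. Let $\ell_J$ be its orthogonal projection onto the affine functions in $L^2(J\cap E)$.

Rescale $J$ to $[0,1]$. If $\theta_J$ is below a small absolute constant $\theta_0$, the Gram matrix of $1$ and $t$ on $J\cap E$ has a uniformly bounded inverse, and the two moments of $c_j$ on $J\cap E$ are $O(\theta_J)$. Hence $\|\ell_J\|_{L^\infty(J)}\le C\theta_J$. Set $v_j:=\one_E(c_j-\ell_J)$ on the cells with $\theta_J\le\theta_0$, and $v_j:=0$ elsewhere.

On every cell, $v_j$ is orthogonal to the affine functions. So $w_j$ and $\eta_j$ vanish at the ends of all cells, and \eqref{pulse1} follows. On every cell we also have $\int_J|v_j-c_j|\le C\theta_J|J|$, and two integrations give $|\omega_j^2\eta_j-(1-c_j)|\le C\theta_J$ there. Finally $\sum_J\theta_J|J|\le|I_j\setminus E|=o(\tau_j)$, and the part of $I_j$ not covered by cells has length at most $2\pi/\omega_j=o(\tau_j)$.
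\end{proof}

The next lemma says that regular multipliers contribute little to the second variation. It is a form of the Goh transform. We write $\|\cdot\|_{2,\infty}$ for the norm of $W^{2,\infty}(\Omega)$.

\begin{lemma}\label{lem:goh}
Let $v_j$ be as in Lemma~\ref{lem:pulse}, with $I_j\subset(0,T)$. With $C$ independent of $j$, $f$ and $g$,
\begin{align}
|\Q_{v_j}(f,g)|&\le C\tau_j^2\,\|f\|_\infty\|g\|_\infty,\label{goh0}\\
|\Q_{v_j}(f,g)|+|\Q_{v_j}(g,f)|&\le C\tau_j\omega_j^{-1}\|f\|_{2,\infty}\|g\|_\infty,\label{goh1}\\
|\Q_{v_j}(f,f)|&\le C\tau_j\omega_j^{-2}\|f\|_{2,\infty}^2 .\label{goh2}
\end{align}
\end{lemma}

\begin{proof}
We drop the index $j$. Put $X_f(s):=U(0,s)f\Psih(s)$ and $Y_g(t):=U(0,t)g\,p(t)$. Then
\[
\Q_v(f,g)=\iint_{s<t}v(t)v(s)\la X_f(s),Y_g(t)\ra\dd s\dd t,
\]
which gives \eqref{goh0}.

Let $f\in W^{2,\infty}$. The commutator $[A,f]=-2\nabla f\cdot\nabla-\Delta f$ maps $H^1_0$ into $L^2$, with norm at most $C\|f\|_{2,\infty}$. So $f\Psih$ and $fp$ are weak solutions of the state equation with sources in $L^\infty(0,T;L^2)$. Weak and semigroup solutions coincide \cite{Ball}, whence
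\[
\dot X_f=iU(0,\cdot)[A,f]\Psih,\qquad\dot Y_f=U(0,\cdot)\big(i[A,f]p-f\gamma\big).
\]
Both derivatives are bounded by $C\|f\|_{2,\infty}$. We have
\[
\int_{t_0}^tvX_f\dd s=w(t)X_f(t)-Z(t),\qquad Z(t):=\int_{t_0}^tw\dot X_f\dd s .
\]
This vector has norm at most $C\omega^{-1}\|f\|_{2,\infty}$. The same bound holds for $\int_s^TvY_f\dd t$, and \eqref{goh1} follows. A second integration by parts gives
\[
\Q_v(f,f)=-\half\int_Iw^2\ddt\la X_f,Y_f\ra\dd t+\int_Iw\ddt\la Z,Y_f\ra\dd t,
\]
which implies \eqref{goh2}.
\end{proof}

\section{The bang-bang principle}\label{sec:bb}

\subsection{Resonant control potentials}
For a multi-index $k$ with positive entries, let
\[
\phi_k(x):=\prod_{m=1}^n\sin\frac{\pi k_mx_m}{L_m},\qquad\lambda_k:=\pi^2\sum_{m=1}^n\frac{k_m^2}{L_m^2}.
\]
We use the indices $k(N):=(N,N^2,\dots,N^n)$, and write $e_N:=\phi_{k(N)}$ and $\mu_N:=\lambda_{k(N)}$. For fixed $l\in\mathbb Z^n\setminus\{0\}$, the difference $\lambda_{k(N)+l}-\mu_N$ is a nonconstant polynomial in $N$. Hence
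\begin{equation}\label{gap}
\liminf_{N\to\infty}N^{-1}|\lambda_{k(N)+l}-\mu_N|>0 .
\end{equation}
Fix a countable set $\mathcal D\subset C_c^\infty(\Omega;\RR)$ that is dense in $L^2(\Omega;\RR)$.

\begin{definition}
A control potential $b\in W^{1,\infty}(\Omega)$ is \emph{resonant} if, for every $\chi\in\mathcal D$, there are integers $N_j\to\infty$, numbers $\eps_j>0$ and real functions $b_j\in W^{2,\infty}(\Omega)$ such that
\begin{equation}\label{resb}
\|b-b_j-\eps_j\chi e_{N_j}\|_\infty=o(\eps_j),\qquad\|b_j\|_{2,\infty}=o(\eps_j\mu_{N_j}).
\end{equation}
\end{definition}

\begin{proposition}\label{prop:genb}
For $1\le s<2$, the resonant control potentials form a residual subset of the closure of $C^\infty(\bar\Omega;\RR)$ in $C^s(\bar\Omega)$.
\end{proposition}

\begin{proof}
Put $\eps(N):=\mu_N^{-1}\log\mu_N$. For $\chi\in\mathcal D$ and $j\ge1$, let $\mathcal O_{\chi,j}$ be the set of those $b$ for which there are $N\ge j$ and $b'\in C^\infty(\bar\Omega;\RR)$ with
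\[
\|b-b'-\eps(N)\chi e_N\|_\infty<\eps(N)/j,\qquad\|b'\|_{2,\infty}<(\log\mu_N)/j .
\]
This set is open. For smooth $b'$ it contains $b'+\eps(N)\chi e_N$ as soon as $N$ is large, and $\|\eps(N)\chi e_N\|_{C^s}=O(\mu_N^{s/2-1}\log\mu_N)$ tends to zero. So it is also dense. The elements of $\bigcap_{\chi,j}\mathcal O_{\chi,j}$ are resonant.
\end{proof}

\begin{remark}
Let the sequence $(\chi_j)$ take every value in $\mathcal D$ infinitely often, and let $b'$ be smooth. If $N_j$ grows fast enough, then $b'+\sum_j\eps(N_j)\chi_je_{N_j}$ is resonant and belongs to $C^s$ for every $s<2$.
\end{remark}

\subsection{A pointwise necessary condition}
We shall use the integral
\begin{equation}\label{Theta}
\Theta(\nu):=\int_0^1(1-\sigma)e^{i\nu\sigma}\dd\sigma,\qquad\Theta(0)=\frac12,\qquad\Theta(\pm2\pi)=\pm\frac i{2\pi}.
\end{equation}

\begin{proposition}\label{prop:point}
Let $b$ be resonant and let $t_0$ be a free time. Then
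\begin{equation}\label{point}
\la\Psih(t_0),\chi\ra\,\overline{\la p(t_0),\chi\ra}\in[0,\infty)\qquad\text{for all }\chi\in L^2(\Omega;\RR).
\end{equation}
\end{proposition}

\begin{proof}
By density we may take $\chi\in\mathcal D$, with sequences as in \eqref{resb}. Choose $\tau_j\to0$ so slowly that
\[
\tau_jN_j\to\infty,\qquad\|b_j\|_{2,\infty}=o(\eps_j\tau_j\mu_{N_j}).
\]
Fix $\nu\in\RR$ and set $\omega_j:=\mu_{N_j}+\nu/\tau_j$. Then $\omega_j/\mu_{N_j}\to1$ and $\omega_j\tau_j\to\infty$. Let $v_j$ be given by Lemma~\ref{lem:pulse}, for a set $E=S_\delta$ of which $t_0$ is a density point.

Since $\|b-b_j\|_\infty=O(\eps_j)$, estimates \eqref{goh1} and \eqref{goh2}, followed by \eqref{goh0}, give
\begin{equation}\label{main}
\begin{split}
\Q_{v_j}(b,b)&=\Q_{v_j}(b-b_j,b-b_j)+o(\eps_j^2\tau_j^2)\\
&=\eps_j^2\,\Q_{v_j}(\chi e_{N_j},\chi e_{N_j})+o(\eps_j^2\tau_j^2).
\end{split}
\end{equation}
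For $s,t\in I_j$ we have $U(t,s)=e^{i(t-s)\Delta}+O(\tau_j)$ in operator norm. Using also the continuity of $\Psih$ and $p$, and \eqref{pulse2}, we obtain
\[
\tau_j^{-2}\Q_{v_j}(\chi e_{N_j},\chi e_{N_j})=G_j\big(\chi\Psih(t_0),\chi p(t_0)\big)+o(1),
\]
where, for $f,g\in L^2(\Omega;\CC)$,
\[
G_j(f,g):=\tau_j^{-2}\iint_{0<s<t<\tau_j}\cos(\omega_jt)\cos(\omega_js)\,\la e^{i(t-s)\Delta}(fe_{N_j}),ge_{N_j}\ra\dd s\dd t .
\]
We claim that
\begin{equation}\label{limG}
\lim_{j\to\infty}G_j(f,g)=\frac{\Theta(\nu)}{2^{n+2}|\Omega|}\int_\Omega f\ \overline{\int_\Omega g}.
\end{equation}

As $|G_j(f,g)|\le\|f\|\|g\|$, it is enough to treat finite combinations of the functions $\prod_m\cos(\pi l_mx_m/L_m)$. Then $fe_N=\sum_lf_l\phi_{k(N)+l}$ for large $N$. The sum is finite, its coefficients do not depend on $N$, and $f_0$ is the mean of $f$. The same holds for $g$. By orthogonality,
\[
G_j(f,g)=\frac{|\Omega|}{2^n\tau_j^2}\sum_lf_l\bar g_l\iint_{0<s<t<\tau_j}\cos(\omega_jt)\cos(\omega_js)\,e^{-i\lambda_{k(N_j)+l}(t-s)}\dd s\dd t .
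\]
Expand the cosines into exponentials. A term contributes $o(1)$ if its frequency in $s$ or in $t$, multiplied by $\tau_j$, tends to infinity in modulus. By \eqref{gap} this covers all terms but one, namely $\frac14e^{i\nu(t-s)/\tau_j}$ for $l=0$. Its integral is $\frac14\tau_j^2\Theta(\nu)$, which proves \eqref{limG}.

Let $\zeta$ be the product in \eqref{point}. By Lemma~\ref{lem:nec}, \eqref{main} and \eqref{limG}, we have $\Re(\Theta(\nu)\zeta)\ge0$ for all $\nu$. The three values in \eqref{Theta} show that $\zeta$ is real and nonnegative.
\end{proof}

\begin{lemma}\label{lem:alg}
Condition \eqref{point} implies that $p(t_0)=\rho\,\Psih(t_0)$ for some $\rho\ge0$.
\end{lemma}

\begin{proof}
Consider the real linear maps $\ell(\chi):=\la\Psih(t_0),\chi\ra$ and $m(\chi):=\la p(t_0),\chi\ra$ from $L^2(\Omega;\RR)$ to $\CC$. Pick $\chi_0$ with $\ell(\chi_0)\ne0$. If $\ell(\chi)=0$, the affine map $\theta\mapsto\ell(\chi_0)\overline{m(\chi_0+\theta\chi)}$ sends $\RR$ into $[0,\infty)$. It is therefore constant, and $m(\chi)=0$.

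Thus $m=P\ell$ for a real linear map $P$ defined on the range of $\ell$. By \eqref{point}, $P$ sends each vector to a nonnegative multiple of itself. Hence $P=\rho I$ with $\rho\ge0$.
\end{proof}

\subsection{Structure of local solutions}

\begin{theorem}\label{thm:box}
Let $\Omega$ be a box, $V\in L^\infty(\Omega)$, and let $b$ be resonant. Let $T$ and the bounds be arbitrary, and let the data satisfy \eqref{data}. If a local solution $\uh$ of \eqref{P} is not bang-bang, then $\alpha_1=0$ and
\begin{equation}\label{kin}
Q\big(\Psih(t)-\Psi_d(t)\big)\in\RR\,\Psih(t)\qquad\text{for a.a. }t\in S(\uh).
\end{equation}
If in addition $Q=0$, then $Q_T(\Psih(T)-\Psi_{dT})\in\RR\,\Psih(T)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:point} and Lemma~\ref{lem:alg}, $p(t)\in\RR\Psih(t)$ a.e.\ on $S(\uh)$. At these times $\Lambda(t)=\alpha_1$, so Lemma~\ref{lem:nec} gives $\alpha_1=0$.

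By \eqref{costate}, the function $Y(t):=U(0,t)p(t)$ is Lipschitz, with $\dot Y(t)=-U(0,t)\gamma(t)$. It lies in the fixed real line $\RR\Psi_0$ a.e.\ on $S(\uh)$, and therefore so does its derivative. This means that $\gamma(t)\in\RR\Psih(t)$ a.e.\ on $S(\uh)$, which is \eqref{kin}.

If $Q=0$ we may take $c=0$. Then $Y$ is constant, and $\gamma_T=p(T)\in\RR\Psih(T)$.
\end{proof}

\begin{corollary}\label{cor:box}
Let $\Omega$, $V$, $b$ and the data be as in Theorem~\ref{thm:box}.
\begin{enumerate}
\item[(i)] If $\alpha_1\ne0$, every local solution of \eqref{track} is bang-bang. If $\alpha_1=0$, every local solution satisfies $\Psi_d(t)\in\RR\Psih(t)$ a.e.\ on $S(\uh)$.
\item[(ii)] Every local solution of \eqref{fid} is bang-bang or has fidelity one.
\end{enumerate}
\end{corollary}

\begin{proof}
Point (i) is the case $Q=I$. For (ii), multiply $\Psi_{dT}$ by a phase so that $\la\Psih(T),\Psi_{dT}\ra\ge0$. Then $\uh$ is a local maximizer of $\Re\la\Psi(T),\Psi_{dT}\ra$. In other words it is a local solution of \eqref{P} with $\alpha_1=0$, $Q=0$ and $Q_T=I$. If it is not bang-bang, the theorem gives $\Psi_{dT}\in\RR\Psih(T)$.
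\end{proof}

\begin{remark}
The exception in (i) cannot be removed, because with $\alpha_1=0$ every feasible control is optimal for tracking its own trajectory. It is easy to rule out for given data. Suppose for instance that $\Psi_d$ is a constant unit vector. If $\Psih(t)=\pm\Psi_d$ on a set of positive measure, then $(A+\uh(t)b)\Psi_d=0$ a.e.\ on that set. So all local solutions are bang-bang unless $\Psi_d$ lies in the kernel of $A+ub$ for some $u\in(u_m,u_M)$.
\end{remark}

\section{Singular arcs for regular control potentials}\label{sec:sharp}

\subsection{Commutators}
In this section $b\in W^{2,\infty}(\Omega)$, so that multiplication by $b$ is bounded on ${\rm dom}(A)$. The operator
\[
M:=i[b,A]=i(2\nabla b\cdot\nabla+\Delta b)
\]
is symmetric on $H^1_0$, and $[b,M]=-2i|\nabla b|^2$. For $\Psi,p\in{\rm dom}(A)$ set
\[
a(\Psi,p):=\Re\big(\la M\Psi,Ap\ra-\la A\Psi,Mp\ra\big),\qquad R(\Psi,p):=-2\,\Im\la|\nabla b|^2\Psi,p\ra .
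\]
If $\Psi,p\in C([0,T];{\rm dom}(A))$ solve the state equation with the same continuous control $u$, then
\begin{equation}\label{der}
\ddt\Im\la b\Psi,p\ra=-\Im\la M\Psi,p\ra,\qquad\ddt\Im\la M\Psi,p\ra=a(\Psi,p)-uR(\Psi,p).
\end{equation}

\subsection{Totally singular solutions}

\begin{theorem}\label{thm:sharp}
Let $\Omega$ be a box, $V\in L^\infty(\Omega)$, and let $b\in W^{2,\infty}(\Omega)$ be nonconstant.
\begin{enumerate}
\item[(i)] There are $T>0$, finite bounds, $\alpha_1\ne0$ and data satisfying \eqref{data} such that \eqref{track} has a unique solution, which is continuous with values in $(u_m,u_M)$.
\item[(ii)] Assume that $1$, $b$ and $|\nabla b|^2$ are linearly independent. There are $T>0$, finite bounds and data satisfying \eqref{data} such that \eqref{fid} has a unique solution, which is continuous with values in $(u_m,u_M)$ and has fidelity less than one.
\end{enumerate}
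The assumption in {\rm(ii)} holds on an open dense subset of $C^2(\bar\Omega)$.
\end{theorem}

\begin{proof}
The Gram determinant of $1,b,|\nabla b|^2$ is a continuous polynomial function of $b\in C^2(\bar\Omega)$, and it is nonzero at $b=x_1^3$. This gives the last assertion.

\emph{Step 1: a singular extremal.} Let $\Psi_0>0$ be the normalized function $\phi_{(1,\dots,1)}$. Choose $r\in C_c^\infty(\Omega;\RR)$ with $\int|\nabla b|^2\Psi_0r>0$. In case (i) we also require $\int b\Psi_0r\neq0$, and in case (ii) we require $\int\Psi_0r=\int b\Psi_0r=0$. Put $p_0:=\Psi_0+ir$. Then $R(\Psi_0,p_0)>0$ and $\Im\la M\Psi_0,p_0\ra=0$.

The feedback $u=a/R$ is locally Lipschitz on the subset $\{R>0\}$ of ${\rm dom}(A)^2$. So two copies of the state equation, coupled by this feedback and started at $(\Psi_0,p_0)$, have a solution $(\Psih,p)$ in $C([0,T_0];{\rm dom}(A)^2)$ for some $T_0>0$. Along it $R\ge R_0>0$, and the control $\uh=a/R$ is continuous. By \eqref{der},
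\begin{equation}\label{singext}
\Im\la M\Psih,p\ra\equiv0,\qquad\Im\la b\Psih,p\ra\equiv\alpha_1:=-\int_\Omega b\Psi_0r .
\end{equation}
Fix finite bounds with $u_m<\uh<u_M$ on $[0,T_0]$. The constants below do not depend on $T\le T_0$.

\emph{Step 2: expansion.} Let $u\in\Uad$ have state $\Psi$. Set $w(t):=\int_0^t(u-\uh)$, $h:=w(T)$ and $\Gamma:=\|w\|_2^2+h^2$. Note that $\|w\|_\infty\le CT$. The function $\Phi:=e^{iwb}\Psi$ satisfies
\[
i\dot\Phi=(A+\uh b+K)\Phi,\qquad K:=wM+w^2|\nabla b|^2 .
\]
Since $K$ is symmetric, $\|\Phi(t)-\Psih(t)\|\le\int_0^T\|K\Psih\|\dd t\le C\|w\|_1$. Moreover
\[
\ddt\la\Phi,p\ra=-i\la K\Psih,p\ra-i\la\Phi-\Psih,Kp\ra .
\]
Let $z:=\la\Psi(T)-\Psih(T),p(T)\ra$ and $m_k:=\Re\la b^k\Psih(T),p(T)\ra$. We integrate the last identity, expand $\Psi(T)=e^{-ihb}\Phi(T)$ in powers of $h$, and use \eqref{singext}. This gives
\begin{align*}
\Re z&=\alpha_1h-\half\int_0^TRw^2\dd t-\half m_2h^2+O\big(\|w\|_1^2+|h|\|w\|_1+|h|^3\big),\\
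\Im z&=-m_1h+O\big(\|w\|_1+h^2\big).
\end{align*}
As $\|w\|_1\le\sqrt T\|w\|_2$, the first remainder is $O(\sqrt T\,\Gamma)$. When $T\to0$ we have $m_k\to\int b^k\Psi_0^2$. Hence $m_2$ and $m_2-m_1^2$ have positive limits.

\emph{Step 3: optimality.} In case (i) take $\Psi_d:=\Psih$ and $\Psi_{dT}:=p(T)$. For small $T$ there is $c_0>0$ such that
\[
F(u)-F(\uh)\ge\alpha_1h-\Re z\ge c_0\Gamma\qquad\text{for all }u\in\Uad .
\]
In case (ii) we have $\alpha_1=0$ and $\la\Psih,p\ra\equiv1$. Take $\Psi_{dT}:=p(T)/\|p_0\|$. The fidelity of $u$ is $|1+z|^2/(1+\|r\|^2)$, and for small $T$
\[
|1+z|^2-1=-\int_0^TRw^2\dd t-(m_2-m_1^2)h^2+O(\sqrt T\,\Gamma)\le-c_0\Gamma .
\]
In both cases $\uh$ is the unique solution.
\end{proof}

\section{Control by a uniform electric field}\label{sec:dipole}

\subsection{Statement of the problem}
We now take $\Omega=\RR^n$ and consider problem \eqref{fid} for
\begin{equation}\label{dip}
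i\dot\Psi=H(t)\Psi,\qquad H(t):=-\Delta+V+u(t)x_1,
\end{equation}
with $V$ bounded and uniformly continuous. Let $\mathbf e$ be the first coordinate vector, and let $C_b^\infty$ denote the smooth functions that are bounded together with all their derivatives.

We use the classical passage to the accelerated frame \cite{He,AH}. Given $t_0\in[0,T]$, set $w(t):=\int_{t_0}^tu$, $y(t):=-2\int_{t_0}^tw$, and
\begin{equation}\label{KH}
\Psi(t,x)=\exp\Big(-iw(t)x_1-i\int_{t_0}^tw^2\Big)\,\Phi\big(t,x-y(t)\mathbf e\big).
\end{equation}
Then \eqref{dip} is equivalent, in the sense of distributions, to
\begin{equation}\label{mov}
i\dot\Phi=-\Delta\Phi+V\big(\cdot+y(t)\mathbf e\big)\Phi,\qquad\Phi(t_0)=\Psi(t_0).
\end{equation}
In particular \eqref{dip} has a unique solution in $C([0,T];L^2)$ for each datum, and its propagator is unitary.

\begin{lemma}\label{lem:H2}
If $\Psi(t_0)\in H^2$, then $\|\Psi(t)\|_{H^2}\le C\|\Psi(t_0)\|_{H^2}$ for all $t\in[0,T]$. The constant depends only on $n$, $T$ and upper bounds for $\|u\|_\infty$ and $\|V\|_\infty$.
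\end{lemma}

\begin{proof}
The function $\varphi(t,x):=\Phi(t,x-y(t)\mathbf e)$ solves $i\dot\varphi=(-\Delta+V+2iw\partial_1)\varphi$. So $\|\varphi\|_{H^2}$ is comparable to $\|\dot\varphi\|+\|\varphi\|$.

If $V\in C_b^\infty$ and $\Psi(t_0)\in H^4$, then \eqref{mov} is well posed in $H^4$ and we may differentiate in time. This yields $\ddt\|\dot\varphi\|\le2|u|\,\|\partial_1\varphi\|$, and Gronwall's lemma gives the estimate. The general case follows by approximating $V$ uniformly and $\Psi(t_0)$ in $H^2$.
\end{proof}

Fix a countable set $\mathcal D'\subset C_c^\infty(\RR^n;\CC)$ such that every continuous function with compact support is a uniform limit of elements of $\mathcal D'$ supported in one bounded set. Fix also a countable dense subset $\mathcal S$ of the unit sphere whose elements satisfy $\xi_1\ne0$. Given $\chi\in\mathcal D'$ and $\xi\in\mathcal S$, write
\[
\beta_N(x):=\chi(x)e^{iN\xi\cdot x}+\bar\chi(x)e^{-iN\xi\cdot x}.
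\]

\begin{definition}
A static potential $V$ is \emph{resonant} if, for all $\chi\in\mathcal D'$ and $\xi\in\mathcal S$, there are $N_j\to\infty$, $\eps_j\in(0,1]$ and real $V_j\in C_b^\infty$ such that
\begin{equation}\label{resV}
\eps_j^2N_j\to\infty,\qquad\|V_j\|_{C^3}\le N_j^{1/2},\qquad\|V-V_j-\eps_j\beta_{N_j}\|_\infty\le N_j^{-8}.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:genV}
Let $0\le s<1/2$, and let $X$ be the closure in $C^s(\RR^n;\RR)$ of either $C_b^\infty$ or $C_c^\infty$. The resonant static potentials form a residual subset of $X$.
\end{proposition}

\begin{proof}
Put $\eps(N):=N^{-1/2}\log N$. Given $\chi$, $\xi$ and $j\geq2$, consider the set of $V\in X$ such that $\|V-V'-\eps(N)\beta_N\|_\infty<N^{-8}$ for some $N\ge j$ and some real $V'\in C_b^\infty$ with $\|V'\|_{C^3}\le N^{1/2}$. This set is open. It is dense because $\|\eps(N)\beta_N\|_{C^s}\to0$. The intersection of these countably many sets consists of resonant potentials.
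\end{proof}

For $s=0$, these spaces are the bounded uniformly continuous functions and the continuous functions that vanish at infinity.

In the rest of this section $\Psi_0,\Psi_{dT}\in H^2$, and $\uh$ is a local solution of \eqref{fid}. We normalize the phase of the target so that $\la\Psih(T),\Psi_{dT}\ra\ge0$. The costate $p$ is the solution of \eqref{dip} with control $\uh$ and $p(T)=\Psi_{dT}$. Free times are as in Definition~\ref{def:free}.

\subsection{A necessary condition along lines}
In the box the variation excited a single eigenfunction. Here it emits two wave packets that travel in opposite directions, and the resulting condition is weaker than \eqref{point}.

\begin{proposition}\label{prop:line}
Let $V$ be resonant and let $t_0$ be a free time. Set $f:=\Psih(t_0)$, $g:=p(t_0)$ and
\[
k(x,x'):=f(x)\bar g(x')+f(x')\bar g(x).
\]
Then, for every unit vector $\xi$ and every bounded measurable $\chi:\RR^n\to\CC$ with compact support,
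\begin{equation}\label{linecond}
\Re\int_0^\infty\mathcal K(\sigma)\dd\sigma\ge0,\qquad\mathcal K(\sigma):=\int_{\RR^n}\chi(x)\bar\chi(x+\sigma\xi)\,k(x,x+\sigma\xi)\dd x .
\end{equation}
\end{proposition}

\begin{proof}
By the continuity of translations in $L^2$ and dominated convergence, we may assume $\chi\in\mathcal D'$ and $\xi\in\mathcal S$. Take sequences as in \eqref{resV}; we omit the index $j$ except in $V_j$. Fix $L>0$ and set
\[
\omega:=N^2,\qquad\tau:=L/(2N),\qquad t_1:=t_0+\tau,\qquad W:=V_j+\eps\beta_N .
\]
Then $\|\partial_1^mW\|_\infty\le CN^m$ for $0\le m\le3$. Let $v$ and its second primitive $\eta$ be given by Lemma~\ref{lem:pulse}, for a set $E=S_\delta$ of which $t_0$ is a density point. Thus $\|\eta\|_\infty\le CN^{-4}$.

\emph{Step 1: the variation in the accelerated frame.} By \eqref{pulse1} there is $\kappa_0>0$, independent of $j$, such that for $|\kappa|\le\kappa_0$ the control $\uh+\kappa v$ is feasible and its fidelity does not exceed that of $\uh$. Let $\Phi_\kappa$ be the transform \eqref{KH} of its state, based at $t_0$. The corresponding displacement is $y=\hat y-2\kappa\eta$, where $\hat y$ is that of $\uh$. Let $\Pi$ be the transform of $p$.

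The values $w(t_1)$ and $y(t_1)$ do not depend on $\kappa$, and the control equals $\uh$ after $t_1$. So the fidelity is $|\la\Phi_\kappa(t_1),\Pi(t_1)\ra|^2$. By our normalization of the phase,
\[
G(\kappa):=\Re\la\Phi_\kappa(t_1),\Pi(t_1)\ra\le G(0)\qquad\text{for }|\kappa|\le\kappa_0 .
\]

Define $\tilde G$ in the same way, replacing $V$ by $W$ in the equation for $\Phi_\kappa$ on $[t_0,t_1]$ and keeping the vectors $\Phi_\kappa(t_0)=f$ and $\Pi(t_1)$. By Duhamel's formula, $|\tilde G-G|\le\tau N^{-8}=O(N^{-9})$. For $1\le m\le3$, the $m$th derivative in $\kappa$ of the potential $W(\cdot+y(t)\mathbf e)$ is $O(N^{-3m})$ in $L^\infty$. Hence $\tilde G'''=O(N^{-9})$. Taylor's formula for $\tilde G(\kappa_0)+\tilde G(-\kappa_0)-2\tilde G(0)$ now yields
\begin{equation}\label{Gsec}
\tilde G''(0)\le CN^{-9}.
\end{equation}

\emph{Step 2: the second derivative.} Let $\tilde U$ be the propagator for the potential $W(\cdot+\hat y(t)\mathbf e)$, and put
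\[
\tilde\Phi(s):=\tilde U(s,t_0)f,\quad\tilde\Pi(t):=\tilde U(t,t_1)\Pi(t_1),\quad W_m(t):=(\partial_1^mW)(\cdot+\hat y(t)\mathbf e).
\]
Iterating Duhamel's formula gives
\[
\tilde G''(0)=4\int_{t_0}^{t_1}\eta^2\,\Im\la W_2\tilde\Phi,\tilde\Pi\ra\dd t-8\,\Re\mathcal J,
\]
where
\[
\mathcal J:=\iint_{t_0<s<t<t_1}\eta(t)\eta(s)\,\la\tilde U(t,s)W_1(s)\tilde\Phi(s),W_1(t)\tilde\Pi(t)\ra\dd s\dd t .
\]
By Lemma~\ref{lem:H2}, $\tilde\Phi$ and $\tilde\Pi$ are bounded in $H^2$ uniformly in $j$. Two integrations by parts in $x_1$ give $|\la W_2\tilde\Phi,\tilde\Pi\ra|\le C\|W\|_\infty\le C$. So the first term of $\tilde G''(0)$ is $O(N^{-9})$. Since $\eps^2N\to\infty$, \eqref{Gsec} implies
\begin{equation}\label{Jpos}
\liminf_{j\to\infty}\ \eps^{-2}N^8\,\Re\mathcal J\ge0 .
\end{equation}

\emph{Step 3: passage to the limit.} On $[t_0,t_1]$ we have $N|\hat y|=O(N\tau^2)\to0$. Also $\|\partial_1V_j\|_\infty=o(\eps N)$. Therefore, uniformly in $t$ and $x$,
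\[
(\eps N)^{-1}W_1(t)=i\xi_1\big(\chi e^{iN\xi\cdot x}-\bar\chi e^{-iN\xi\cdot x}\big)+o(1).
\]
Uniformly on this interval, $\tilde\Phi\to f$ and $\tilde\Pi\to g$ in $L^2$, and $\tilde U(t,s)=e^{i(t-s)\Delta}+O(\tau)$. For $\psi\in L^2$ there holds
\[
e^{it\Delta}\big(\psi e^{\pm iN\xi\cdot x}\big)(x)=e^{-i\omega t}e^{\pm iN\xi\cdot x}\,(e^{it\Delta}\psi)(x\mp2tN\xi).
\]
Substitute $t=t_0+\sigma/(2N)$ and $s=t_0+\sigma'/(2N)$. The inner products of packets with opposite frequencies tend to zero by the Riemann--Lebesgue lemma. The two other products give, for fixed $\sigma'<\sigma$,
\[
(\eps N)^{-2}\la\tilde U(t,s)W_1(s)\tilde\Phi(s),W_1(t)\tilde\Pi(t)\ra=\xi_1^2\,e^{-i\omega(t-s)}\mathcal K(\sigma-\sigma')+o(1),
\]
with a uniformly bounded remainder.

By \eqref{pulse2} we may replace $N^4\eta(t)$ by $1-\cos\omega(t-t_0)$. As a function of $(\sigma,\sigma')$, the product
\[
\big(1-\cos\omega(t-t_0)\big)\big(1-\cos\omega(s-t_0)\big)e^{-i\omega(t-s)}
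\]
converges weakly$*$ to $1/4$. Consequently
\[
\lim_{j\to\infty}\eps^{-2}N^8\mathcal J=\frac{\xi_1^2}{16}\int_0^L(L-\sigma)\mathcal K(\sigma)\dd\sigma .
\]
The real part of this limit is nonnegative by \eqref{Jpos}. The function $\mathcal K$ is bounded and has compact support, so we obtain \eqref{linecond} by dividing by $L$ and letting $L\to\infty$.
\end{proof}

In \eqref{linecond} take for $\chi$ the product of a function of $x\cdot\xi$ and the indicator function of a bounded measurable subset of $\xi^\perp$. Let the first factor run through a countable dense family. We find that, for each $\xi$, the restrictions of $f$ and $g$ to almost every line of direction $\xi$ belong to $H^2(\RR)\subset C^1(\RR)$ and satisfy
\begin{equation}\label{oneD}
\Re\iint_{r<r'}\chi(r)\bar\chi(r')\,k(r,r')\dd r\dd r'\ge0
\end{equation}
for all bounded measurable $\chi:\RR\to\CC$ with compact support.

\subsection{Analysis of the optimality condition}

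\begin{lemma}\label{lem:line}
Let $f,g\in C^1(\RR;\CC)$ satisfy \eqref{oneD}, with $k(r,r')=f(r)\bar g(r')+f(r')\bar g(r)$. Assume that $f(r_0)g(r_1)\ne f(r_1)g(r_0)$ for some $r_0,r_1$. Then $f(r_0)\bar f(r_1)\notin\RR$, and $\bar ff'$ is real on all of $\RR$.
\end{lemma}

\begin{proof}
Take $\chi(\cdot)=\delta^{-1}e^{\pm2\pi i(\cdot-r)/\delta}\one_{[r,r+\delta]}$ and let $\delta\to0$. By \eqref{Theta}, $k(r,r)=2f(r)\bar g(r)$ is real for every $r$.

Suppose that $f(r)=0$, and choose $r'$ with $f(r')\ne0$. Let $\chi$ approximate $\theta\delta_r+\delta_{r'}$, where $\theta\in\CC$. Since $k(r,r)=0$, the limit of \eqref{oneD} is a real affine function of $\theta$. It is nonnegative, so $k(r,r')=f(r')\bar g(r)=0$, and $g(r)=0$. Thus $g(r)$ is a real multiple of $f(r)$ for every $r$. In particular $g$ takes its values in the real span $\Sigma\subset\CC$ of the values of $f$.

For real $\chi$ put $\ell(\chi):=\int\chi f$ and $m(\chi):=\int\chi g$. As $k$ is symmetric, \eqref{oneD} reads $\Re\big(\ell(\chi)\overline{m(\chi)}\big)\ge0$. This extends to finite real combinations of Dirac masses. If $\ell(\chi)=0$, testing with $\chi_0+\theta\chi$, $\theta\in\RR$, shows that $\Re\big(\ell(\chi_0)\overline{m(\chi)}\big)=0$ for every $\chi_0$. Since $m(\chi)\in\Sigma$, we get $m(\chi)=0$. Hence $g=Pf$ for a real linear map $P:\Sigma\to\Sigma$, and every nonzero value of $f$ is an eigenvector of $P$.

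By assumption, $f(r_0)$ and $f(r_1)$ are nonzero and belong to different eigenvalues. So they are independent over $\RR$, and $f$ takes its values in $\RR f(r_0)\cup\RR f(r_1)$. Near a point where it does not vanish, $f$ stays in one of these two lines. Therefore $\bar ff'$ is real.
\end{proof}

The case left open by this lemma is excluded by the state equation. We use the following unique continuation theorem: a nonzero real solution $a\in H^2(\RR^n)$ of $-\Delta a+V'a=0$, with $V'\in L^\infty_{loc}$, vanishes only on a set of measure zero. For $n\ge2$ it results from \cite{dFG} and the strong unique continuation theorem \cite{Ar}. For $n=1$ it is elementary.

\begin{lemma}\label{lem:current}
Let $\Psi$ be a nonzero solution of \eqref{dip} with $\Psi(0)\in H^2$. For a.a.\ $t$ the following holds: if $\Im(\bar\Psi\nabla\Psi)(t,\cdot)=0$ a.e., then $\Psi(t)$ is a constant multiple of a real function.
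\end{lemma}

\begin{proof}
By Lemma~\ref{lem:H2}, $\dot\Psi\in L^\infty(0,T;L^2_{loc})$. So $\Psi$ has a version that is absolutely continuous in $t$ for a.a.\ $x$, with derivative $-iH\Psi$. For a.a.\ $(x,x')$, the derivative of $t\mapsto\Im(\Psi(t,x)\bar\Psi(t,x'))$ vanishes a.e.\ on the zero set of this function. By Fubini's theorem, for a.a.\ $t$ the function $f:=\Psi(t)$ and the operator $H:=H(t)$ satisfy, for a.a.\ $(x,x')$,
\begin{equation}\label{impl}
f(x)\bar f(x')\in\RR\quad\Longrightarrow\quad\Re\big(Hf(x)\,\bar f(x')-f(x)\,\overline{Hf(x')}\big)=0 .
\end{equation}
Fix such a time and assume that $\Im(\bar f\nabla f)=0$.

On almost every line of a given direction, $f$ is of class $H^2$ and $\bar ff'$ is real. On such a line $f/|f|$ is constant on each interval where $f\ne0$. By Fubini's theorem and polar coordinates, for a.a.\ $x$ with $f(x)\ne0$ the set
\[
Z:=\{x':\ f(x')\in\RR f(x),\ f(x')\ne0\}
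\]
has positive measure. Fix such an $x$, and multiply $f$ by a phase so that $f(x)$ is real. Then $a:=\one_Zf$ is real and nonzero.

We claim that $\Delta a=\one_Z\Delta f$. Restrict $f$ to one of the lines above, parallel to a coordinate axis, and consider a component of the open set $\{(f,f')\ne0\}$. In this component the zeros of $f$ are simple, and on both sides of a zero $r$ the values of $f$ lie in $\RR f'(r)$. So $f$ stays in a single real line of $\CC$ over the whole component. Up to a null set, the trace of $Z$ is therefore a union $O$ of such components. The pair $(f,f')\in H^1(\RR;\CC^2)$ vanishes at their finite endpoints. Hence $\one_O(f,f')$ belongs to $H^1$, with derivative $\one_O(f',f'')$. This gives $a''=\one_Zf''$, and the claim follows by summing over the axes.

Thus $a\in H^2$, and $Ha=\one_ZHf$ is real. By \eqref{impl}, $Ha(x)\,a(x')=a(x)\,Ha(x')$ a.e.\ on $Z\times Z$. It follows that $Ha=\mu a$ on $\RR^n$ for some $\mu\in\RR$. By unique continuation the complement of $Z$ has measure zero, and $f=a$.
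\end{proof}

\begin{theorem}\label{thm:dipole}
Let $V$ be a resonant static potential on $\RR^n$. For all $T>0$, all bounds, and all unit vectors $\Psi_0,\Psi_{dT}\in H^2(\RR^n)$, every local solution of \eqref{fid} for the equation \eqref{dip} is bang-bang or has fidelity one.
\end{theorem}

\begin{proof}
Assume that $\uh$ is not bang-bang. Then there is a free time $t_0$ at which the conclusion of Lemma~\ref{lem:current} holds for $\Psih$. Put $f:=\Psih(t_0)$ and $g:=p(t_0)$. These are unit vectors and the fidelity equals $|\la f,g\ra|^2$, so it suffices to show that they are proportional.

Suppose that they are not, and let $D(x,x'):=f(x)g(x')-f(x')g(x)$. Whenever $f(x)\ne0$, the function $D(x,\cdot)$ is nonzero on a set of positive measure. So there is a set of directions $\xi$, of positive measure, for which $r\mapsto D(x,x+r\xi)$ is not a.e.\ zero. By \eqref{oneD}, Lemma~\ref{lem:line} and Fubini's theorem, we have $\xi\cdot\Im(\bar f\nabla f)(x)=0$ for almost all such $x$ and almost all such $\xi$. A set of directions of positive measure spans $\RR^n$. Hence $\Im(\bar f\nabla f)=0$ a.e.

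By Lemma~\ref{lem:current}, $f$ is a constant multiple of a real function. The first conclusion of Lemma~\ref{lem:line} then forces $D$ to vanish on almost every line of each direction. So $D=0$ a.e., a contradiction.
\end{proof}

\begin{remark}
The eigenfunctions of $-\Delta+V$ belong to $H^2$, so the theorem covers all transitions between bound states. Some hypothesis on $V$ is necessary. For $V=0$, formula \eqref{KH} shows that the control only translates the free evolution in position and momentum, up to a phase. If $\Psi_0$ and $e^{-iT\Delta}\Psi_{dT}$ are centered real Gaussians of different widths, then $u=0$ is optimal and its fidelity is less than one.
\end{remark}

\section{Application to quantum control landscapes}\label{sec:land}

We consider either the box with a resonant control potential, and then set $\mathcal E:=H^1_0(\Omega)$, or equation \eqref{dip} with a resonant static potential, and then set $\mathcal E:=H^2(\RR^n)$. By Propositions~\ref{prop:genb} and~\ref{prop:genV} these hypotheses are generic in $C^s$, for $1\le s<2$ and for $0\le s<1/2$ respectively.

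\begin{corollary}\label{cor:land}
In either setting, let $\Psi_0$ and $\Psi_{dT}$ be unit vectors belonging to $\mathcal E$.
\begin{enumerate}
\item[(i)] For every $T>0$, each local maximizer of the fidelity over $L^\infty(0,T)$ has fidelity one. In particular there are no traps.
\item[(ii)] Let $0<\vartheta<1$. A feasible control that reaches a fidelity at least $\vartheta$ in minimal time is bang-bang.
\item[(iii)] For fixed $T$, the best fidelity under the constraint $|u|\le u_M$ increases strictly with $u_M\in(0,\infty)$ as long as it is less than one.
\item[(iv)] Let $O$ be a bounded self-adjoint operator on $L^2$ that maps $\mathcal E$ into itself. A local maximizer of $\la O\Psi(T),\Psi(T)\ra$ over $\Uad$ is bang-bang or steers the state to an eigenvector of $O$.
\end{enumerate}
\end{corollary}

\begin{proof}
We apply Corollary~\ref{cor:box}(ii) or Theorem~\ref{thm:dipole}.

(i) With infinite bounds no control is bang-bang.

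(ii) Let $T>0$ be the minimal time. No feasible control has a fidelity greater than $\vartheta$ at time $T$, since by continuity it would reach $\vartheta$ earlier. So a time-optimal control solves \eqref{fid} with value $\vartheta<1$.

(iii) With finite bounds the maximum is attained, because $u\mapsto\Psi(T)$ is sequentially weakly$*$ continuous with values in $L^2$. For the box see \cite{BMS}. For \eqref{dip} this follows from \eqref{KH}, \eqref{mov} and the uniform continuity of $V$. If two bounds gave the same value less than one, a solution for the smaller bound would be a solution for the larger one, and it would not be bang-bang for the latter.

(iv) Adding a constant, we may assume $O\ge I$. For feasible $u$ near the local maximizer $\uh$, the Cauchy--Schwarz inequality gives
\[
|\la\Psi(T),O\Psih(T)\ra|^2\le\la O\Psi(T),\Psi(T)\ra\,\la O\Psih(T),\Psih(T)\ra\le\la O\Psih(T),\Psih(T)\ra^2 .
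\]
So $\uh$ is a local solution of \eqref{fid} for the target $O\Psih(T)/\|O\Psih(T)\|$. If it is not bang-bang, this target is proportional to $\Psih(T)$.
\end{proof}

\begin{remark}
Point (i) does not assert that the target can be reached. When it cannot, the unconstrained fidelity has no local maximizer at all, and for all finite bounds every optimal control is bang-bang.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ABK} M.~S. Aronna, J.~F. Bonnans, and A.~Kr\"oner, \emph{Optimal control of PDEs in a complex space setting; application to the Schr\"odinger equation}, arXiv:1605.01608, 2016.

\bibitem{Ar} N.~Aronszajn, \emph{A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order}, J. Math. Pures Appl. \textbf{36} (1957), 235--249.

\bibitem{AH} J.~E. Avron and I.~W. Herbst, \emph{Spectral and scattering theory of Schr\"odinger operators related to the Stark effect}, Comm. Math. Phys. \textbf{52} (1977), 239--254.

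\bibitem{Ball} J.~M. Ball, \emph{Strongly continuous semigroups, weak solutions, and the variation of constants formula}, Proc. Amer. Math. Soc. \textbf{63} (1977), 370--373.

\bibitem{BMS} J.~M. Ball, J.~E. Marsden, and M.~Slemrod, \emph{Controllability for distributed bilinear systems}, SIAM J. Control Optim. \textbf{20} (1982), 575--597.

\bibitem{BM} K.~Beauchard and F.~Marbach, \emph{Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations}, J. Math. Pures Appl. \textbf{136} (2020), 22--91.

\bibitem{BMP} K.~Beauchard, F.~Marbach, and T.~Perrin, \emph{Small-time local control of a Schr\"odinger equation: a negative and a positive quadratic result}, arXiv:2501.03882.

\bibitem{dFG} D.~G. de Figueiredo and J.-P. Gossez, \emph{Strict monotonicity of eigenvalues and unique continuation}, Comm. Partial Differential Equations \textbf{17} (1992), 339--346.

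\bibitem{FS} P.~de Fouquieres and S.~G. Schirmer, \emph{Quantum control landscapes: a closer look}, arXiv:1004.3492.

\bibitem{DW} A.~Dom\'inguez Corella and G.~Wachsmuth, \emph{Stability and genericity of bang-bang controls in affine problems}, arXiv:2307.05418.

\bibitem{Goh} B.~S. Goh, \emph{The second variation for the singular Bolza problem}, SIAM J. Control \textbf{4} (1966), 309--325.

\bibitem{He} W.~C. Henneberger, \emph{Perturbation method for atoms in intense light beams}, Phys. Rev. Lett. \textbf{21} (1968), 838--841.

\bibitem{LT} J.~Loh\'eac and M.~Tucsnak, \emph{Maximum principle and bang-bang property of time optimal controls for Schr\"odinger-type systems}, SIAM J. Control Optim. \textbf{51} (2013), 4016--4038.

\bibitem{Ma} I.~Mazari, \emph{The bang-bang property in some parabolic bilinear optimal control problems via two-scale asymptotic expansions}, J. Funct. Anal. \textbf{284} (2023), 109855.

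\bibitem{MNP} I.~Mazari, G.~Nadin, and Y.~Privat, \emph{Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate}, Comm. Partial Differential Equations \textbf{47} (2022), 797--828.

\bibitem{PI} A.~Pechen and N.~Il'in, \emph{Trap-free manipulation in the Landau--Zener system}, Phys. Rev. A \textbf{86} (2012), 052117.

\bibitem{PT} A.~N. Pechen and D.~J. Tannor, \emph{Are there traps in quantum control landscapes?}, Phys. Rev. Lett. \textbf{106} (2011), 120402.

\bibitem{RHR} H.~A. Rabitz, M.~M. Hsieh, and C.~M. Rosenthal, \emph{Quantum optimally controlled transition landscapes}, Science \textbf{303} (2004), 1998--2001.

\bibitem{RRW} B.~Russell, H.~Rabitz, and R.-B. Wu, \emph{Quantum control landscapes are almost always trap free}, arXiv:1608.06198.

\bibitem{Zh} D.~V. Zhdanov, \emph{Theory of quantum control landscapes: overlooked hidden cracks}, arXiv:1710.07753.

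\end{thebibliography}

\end{document}
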